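# On the Le Cam distance between regression and white noise under multi-index constraint

Claude

*Autonomous unpublished manuscript*

**Résumé.** On compare la régression à bruit gaussien et à plan aléatoire uniforme sur $[-1,1]^d$ au modèle de bruit blanc gaussien, pour des fonctions « multi-index » dont le lien a les régularités höldériennes $\beta_1\le\dots\le\beta_m$. On détermine l'ordre de la distance de Le Cam à un facteur logarithmique près. Pour $\beta_1>d/2$, ne pas connaître les vecteurs d'indice ajoute à cette distance le terme $n^{1/2-\beta_1/d}$, qui dépend de la dimension ambiante.

**Mots-clés.** Modèle multi-index, Distance de Le Cam, Borne inférieure, Anisotropie.

**Abstract.** We compare regression with Gaussian noise and uniform random design on $[-1,1]^d$ with the Gaussian white noise model, over multi-index functions whose link has Hölder exponents $\beta_1\le\dots\le\beta_m$. We find the order of the Le Cam distance up to a logarithmic factor. For known index vectors and $\sum_k\beta_k^{-1}<2$, it is $\sqrt n$ times the squared $L_4$ norm of the local estimation rate, and we compute its worst-case exponent. For unknown index vectors and $\beta_1>d/2$, the term $n^{1/2-\beta_1/d}$ is added to this worst case. For unknown index vectors and $\beta_1<d/2$, both deficiencies tend to one. Thus an unknown orientation, which contributes a logarithm to the pointwise lower bounds, can cost a power of $n$ in the comparison of the two models.

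**Keywords.** Multi-index model, Le Cam distance, Lower bounds, Anisotropy.

## 1 Introduction

This paper concerns the accuracy with which regression and the Gaussian white noise (GWN) model can replace each other when the unknown function has the form
$$F(x)=f(\theta_1^\top x,\dots,\theta_m^\top x),\qquad x\in\mathbb R^d. \tag{1}$$
Let the link $f$ have Hölder exponents $\beta_1\le\dots\le\beta_m$, and put $\gamma^{-1}=\sum_k\beta_k^{-1}$. Serdyukova (n.d.) states that, for unknown unit vectors $\theta_k$, the minimax risk at a point of $[-1/2,1/2]^d$ is at least of order
$$(n^{-1}\ln n)^{\gamma/(2\gamma+1)}, \tag{2}$$
provided that $m<d$ or the link is anisotropic [see also Serdyukova (2018, 2026)]. The bound is the same in the two models. Its exponent does not involve $d$, in agreement with the dimensionality reduction principle of Stone (1985).

The strongest form of such an agreement between two models is expressed by Le Cam's distance. For experiments $\mathcal E=(P_F)$ and $\mathcal G=(Q_F)$ with a common parameter set, let
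$$\delta(\mathcal E,\mathcal G)=\inf_K\sup_F\|KP_F-Q_F\|_{TV},\qquad \Delta(\mathcal E,\mathcal G)=\max\{\delta(\mathcal E,\mathcal G),\delta(\mathcal G,\mathcal E)\}.$$
Here $K$ runs over Markov kernels, and total variation takes values in $[0,1]$. If a Bayesian decision problem has its payoff in an interval of length $R$, then
$$\text{best expected payoff in }\mathcal G\ \le\ \text{best expected payoff in }\mathcal E+R\,\delta(\mathcal E,\mathcal G). \tag{3}$$
So $\Delta$ bounds the error made in transferring any risk bound with bounded loss between the models.

For classical smoothness classes, $\Delta\to0$ was proved by Brown and Low (1996) and, for random design, by Brown et al. (2002) and Reiß (2008). The last paper treats smoothness above $d/2$. Brown and Zhang (1998) gave counterexamples at the critical smoothness. Jirak et al. (2026) prove equivalence for additive regression, where the directions are known. Ray and Schmidt-Hieber (2018) obtained matching upper and lower bounds on $\Delta$ for univariate density estimation with smoothness in $(1/2,1]$.

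**The question studied here.** Can the agreement seen in (2) be improved to a bound on $\Delta$ that is governed by $\gamma$, and in which the unknown orientation costs only a logarithm? In general it cannot. For Gaussian noise and uniform design we find the exact exponent of $\Delta$. It is the smallest of three kinds of exponents. The first depends only on $\gamma$. The second comes from the faces of the cube. The third comes from the unknown orientation and depends only on $\beta_1/d$.

## 2 Main results

We first define the classes and the models. Let $1\le m\le d$, $d\ge2$, $L>0$ and $0<\beta_1\le\dots\le\beta_m$. Write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta$.

**Definition 1** *The class $\mathbb H_m(\boldsymbol\beta,L)$ consists of the functions $f:\mathbb R^m\to\mathbb R$ such that, for each $k$, the derivatives $\partial_k^lf$, $0\le l\le\lfloor\beta_k\rfloor$, are continuous and bounded by $L$, and*
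$$|\partial_k^{\lfloor\beta_k\rfloor}f(z+te_k)-\partial_k^{\lfloor\beta_k\rfloor}f(z)|\le L|t|^{\beta_k-\lfloor\beta_k\rfloor},\qquad z\in\mathbb R^m,\ t\in\mathbb R.$$

**Definition 2** *Let $\mathbb T$ be the set of $m\times d$ matrices $\Theta$ with linearly independent unit rows $\theta_1,\dots,\theta_m$. Put*
$$\mathbb F(\Theta)=\{x\mapsto f(\Theta x):f\in\mathbb H_m(\boldsymbol\beta,L)\},\qquad \mathbb F=\bigcup_{\Theta\in\mathbb T}\mathbb F(\Theta).$$

Let $\mu$ be the uniform probability on $D=[-1,1]^d$, and let $\|\cdot\|_p$ be the norm of $L_p(\mu)$.

**GWN model $\mathcal G_n$:** One observes $Y(dx)=F(x)\,dx+(2^d/n)^{1/2}W(dx)$ on $D$, where $W$ is a Brownian sheet.

**Regression model $\mathcal E_n$:** One observes $(X_i,Y_i)$, $i\le n$, with $Y_i=F(X_i)+\varepsilon_i$. The variables $X_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,1)$ are all independent.

The factor $2^d$ gives the two models the same Fisher information. Write $\Delta_n$ for their Le Cam distance over $\mathbb F$, and $\Delta_n(\Theta)$ for their distance over $\mathbb F(\Theta)$. With $\kappa_j=\sum_{k\le j}\beta_1/\beta_k$, define
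$$\alpha_0=\frac{2\gamma-1}{2(2\gamma+1)},\qquad \alpha_j=\frac{2\beta_1+1-\kappa_j}{2(2\beta_1+d-j+\kappa_j)}\quad(1\le j\le m),\qquad \alpha=\min_{0\le j\le m}\alpha_j.$$
Since $\kappa_m=\beta_1/\gamma$, we have $\alpha>0$ exactly when $\gamma>1/2$. This holds in particular if $\beta_1>d/2$.

Unless stated otherwise, the positive constants $c,C$, those implicit in $\asymp$, and the meaning of "$n$ large" depend only on $d,m,\boldsymbol\beta,L$.

**Theorem 1 (unknown orientation)**

*(i) If $\beta_1>d/2$, then for $n$ large*
$$c\big(n^{1/2-\beta_1/d}+n^{-\alpha}\big)\le\Delta_n\le C\big(n^{1/2-\beta_1/d}+n^{-\alpha}(\ln n)^C\big).$$
*In particular, $\Delta_n\asymp n^{1/2-\beta_1/d}$ whenever $0<\beta_1/d-1/2<\alpha$.*

*(ii) For every $\boldsymbol\beta$ and $n$ large, both $\delta(\mathcal E_n,\mathcal G_n)$ and $\delta(\mathcal G_n,\mathcal E_n)$ over $\mathbb F$ are at least $c\min\{1,n^{1/2-\beta_1/d}\}$. If $\beta_1<d/2$, both tend to $1$.*

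The term $n^{-\alpha}$ is already present when the orientation is known. For $x\in D$ and $s>0$, let
$$B_\Theta(x,s)=\{y\in D:|\theta_k^\top(y-x)|\le s^{1/\beta_k},\ k=1,\dots,m\}.$$
The *local rate* $r_\Theta(x)$ is the solution $s$ of the bias–variance equation $ns^2\mu(B_\Theta(x,s))=1$. Put
$$\Gamma_n(\Theta)=\sqrt n\,\|r_\Theta\|_4^2.$$

**Theorem 2 (known orientation)** *If $\gamma>1/2$, then for $n$ large and all $\Theta\in\mathbb T$,*
$$c(\ln n)^{-1/2}\,\Gamma_n(\Theta)\le\Delta_n(\Theta)\le(\ln n)^C\,\Gamma_n(\Theta),$$
*and*
$$cn^{-\alpha}\le\sup_{\Theta\in\mathbb T}\Delta_n(\Theta)\le n^{-\alpha}(\ln n)^C.$$
*If $\gamma\le1/2$, then $\liminf_n\Delta_n(\Theta)>0$ for every $\Theta\in\mathbb T$.*

**Remark 1** *All three regimes occur already for $m=1$, where $\alpha_1=\beta_1/(2\beta_1+d)$. The table gives orders up to logarithms.*

| $d$ | $\beta_1$ | $\sup_\Theta\Delta_n(\Theta)$ | $\Delta_n$ | dominant effect |
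|---|---|---|---|---|
| 2 | 3 | $n^{-5/14}$ | $n^{-5/14}$ | interior |
| 3 | 3 | $n^{-1/3}$ | $n^{-1/3}$ | corners |
| 3 | 2 | $n^{-2/7}$ | $n^{-1/6}$ | orientation |
| 5 | 2 | $n^{-2/9}$ | $1$ | orientation |

**Remark 2** *If $\kappa_m/2<\beta_1\le d/2$, the models are asymptotically equivalent for known $\Theta$, uniformly in $\Theta$, but not for unknown $\Theta$. For given ratios $\beta_k/\beta_1$, this interval is nonempty exactly when $m<d$ or the link is anisotropic. These are the cases covered by (2). In the remaining case, $m=d$ with equal exponents above $d/2$, the exponent of $\Delta_n$ is $\alpha_0$. This is the exponent in the upper bound of Reiß (2008) for periodic Sobolev balls.*

We do not determine the logarithmic factor that accompanies $n^{-\alpha}$.

## 3 Proofs

Throughout, $n$ is large. We omit $\Theta$ from the notation when it is fixed.

### 3.1 Geometry of the local rate

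We use six elementary facts.

**(a)** For $t\ge1$, the homothety with centre $x$ and ratio $t^{-1/\beta_1}$ maps $B(x,ts)$ into $B(x,s)$. Hence $\mu(B(x,ts))\le t^{d/\beta_1}\mu(B(x,s))$. Consequently $r(x)\asymp s$ if and only if $ns^2\mu(B(x,s))\asymp1$.

**(b)** For $s,t\le1$,
$$cs^{d/\beta_1}\le\mu(B(x,s))\le Cs^{1/\beta_1},\qquad \mu(B(x,ts))\le Ct^{1/\beta_1}\mu(B(x,s)).$$
Indeed, $B(x,s)$ contains a cube of side $cs^{1/\beta_1}$ and lies in a slab of width $2s^{1/\beta_1}$. For the last inequality, note that the uniform law on a convex body of width $w$ in direction $\theta_1$ has marginal density at most $d/w$ in that direction. It follows that
$$n^{-1/2}\le r\le Cn^{-\beta_1/(2\beta_1+d)},\qquad n^{-1/2}\le\|r\|_4\le\Gamma_n(\Theta). \tag{4}$$

**(c)** If $y\in B(x,s)$, then $B(x,s)\subset B(y,2^{\beta_m}s)$, and likewise with $x,y$ exchanged. By (a), $r(y)\asymp r(x)$ for $y\in B(x,r(x))$.

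**(d)** If finitely many vectors $w_i$ span $\mathbb R^d$, then
$$\operatorname{vol}\{z:|w_i^\top z|\le1\ \forall i\}\ge c\big/\max|\det(w_{i_1},\dots,w_{i_d})|.$$
Indeed, by Cramer's rule every $w_i$ has coordinates in $[-1,1]$ in a maximizing basis.

**(e)** From now on, "polynomial" means one of total degree at most $\sum_k\lfloor\beta_k\rfloor$. If each $\theta_k^\top x$ varies by at most $w_k$ on a set $Q$, then every $F\in\mathbb F(\Theta)$ is uniformly within $C\sum_kw_k^{\beta_k}$ of a polynomial on $Q$. To see this, interpolate the link at $\lfloor\beta_k\rfloor+1$ equispaced nodes in each variable in turn. Each interpolation is bounded in the supremum norm, and by Taylor's formula its error on $f$ is at most $Cw_k^{\beta_k}$.

**(f)** For a convex body $Q$ and a polynomial $p$, we have $\sup_Qp^2\le C\operatorname{vol}(Q)^{-1}\int_Qp^2dx$. This follows from affine invariance and John's theorem. In particular, the orthogonal projection of $L_2(Q)$ onto polynomials is bounded in the supremum norm.

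For a given $s<1$ we write $h_k=s^{1/\beta_k}$. Thus $h_1\le\dots\le h_m$ and $h_1\cdots h_j=h_1^{\kappa_j}$.

**Lemma 1** *If $\gamma>1/2$, then $\sup_\Theta\Gamma_n(\Theta)^2\le Cn^{-2\alpha}(\ln n)^{d+1}$.*

*Proof.* By (4), $D$ is the union of $O(\ln n)$ sets $E_s=\{s\le r<2s\}$ with $s<1$ dyadic. Fix $x\in E_s$, and put $B=B(x,s)$ and $v=1/(ns^2)$. Then $\mu(B)\le v$. Define
$$t_i=\max_{y\in B}(1-|y_i|)\in[h_1,1],\qquad t=\min_it_i=t_{i_0}.$$
The average $\bar y\in B$ of the $d$ maximizers satisfies $1-|\bar y_i|\ge t_i/d$ for all $i$. Let
$$K=\{z:|z_i|\le t_i\ \forall i,\ \ |\theta_k^\top z|\le h_k\ \forall k\}.$$
For $z\in K$, the midpoint of $x$ and $\bar y+z/d$ lies in $B$. Hence $\operatorname{vol}K\le Cv$.

If $t>1/4$, then (d) and Hadamard's inequality give $s^{1/\gamma}\le Cv$. Thus $s\le Cn^{-\gamma/(2\gamma+1)}$, and all such points together contribute at most $Cn^{-2\alpha_0}$ to $n\int r^4d\mu$.

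Suppose $t\le1/4$. Let $K'$ be defined as $K$, but without the constraint $|z_{i_0}|\le t$. We claim that $K'\subset3dK$. Otherwise, by convexity and symmetry, some $z\in K'$ has $|z_{i_0}|=3dt$, with sign opposite to that of $\bar y_{i_0}$. Since $|\bar y_{i_0}|\ge1-t\ge3t$, the point $y=\bar y+z/d$ lies in $D$ and has $1-|y_{i_0}|\ge3t$. The midpoint of $x$ and $y$ lies in $B$ and then contradicts the definition of $t_{i_0}$.

Apply (d) and Hadamard's inequality to $K'$. There are $1\le j\le m$ and a set $I\not\ni i_0$ of $d-j$ coordinates such that $h_1^{\kappa_j}\prod_{i\in I}t_i\le Cv$. Therefore
$$ns^4\prod_{i=1}^dt_i\le Ch_1^{2\beta_1-\kappa_j}\,t,\qquad nh_1^{2\beta_1+\kappa_j}\,t^{d-j}\le C.$$
Write $t=h_1^\tau$ with $\tau\in[0,1]$. Since $\kappa_j<2\beta_1$, these inequalities give
$$ns^4\prod_it_i\le Cn^{-(2\beta_1-\kappa_j+\tau)/(2\beta_1+\kappa_j+\tau(d-j))}.$$
The fraction in the exponent is monotone in $\tau$. It equals $2\alpha_j$ at $\tau=1$ and is at least $2\alpha_0$ at $\tau=0$. So the right side is at most $Cn^{-2\alpha}$.

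Finally, split the points of $E_s$ with $t\le1/4$ into $O(\ln^dn)$ classes according to the dyadic sizes of $t_1,\dots,t_d$. Since $1-|x_i|\le t_i$, each class lies in a set of measure at most $C\prod_it_i$. Summing over the classes and over $s$ proves the lemma. ∎

### 3.2 The lower bound due to the orientation

We prove Theorem 1(ii). The class $\mathbb F$ contains $N\gg n$ orthogonal plane waves. In white noise their likelihood ratios are independent, whereas in regression they can be approximated using $o(N)$ bits. We turn this difference into two decision problems.

Let $N=K^d$ with $K$ an integer and $N/n\to\infty$, possibly along a subsequence. The functions $\phi_k(x)=\sqrt2\cos(\pi k^\top x)$, $k\in\{1,\dots,K\}^d$, are orthonormal in $L_2(\mu)$. Taking $\theta_1=k/|k|$ shows that $F_k=an^{-1/2}\phi_k$ belongs to $\mathbb F$ if
$$0<a\le c_0\sqrt n\,N^{-\beta_1/d}, \tag{5}$$
where $c_0$ is a small constant. Let $a=a_n$ be a bounded sequence satisfying (5). In Steps 1–3, constants may depend on its bound.

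For vectors in $\mathbb R^N$, put $\langle u,v\rangle=N^{-1}\sum_ku_kv_k$, $\bar u=\langle u,\mathbf 1\rangle$ and $u^\circ=u-\bar u\mathbf 1$. Scalar functions act coordinatewise. The symbols $P_0,E_0$ refer to $F=0$, and $\zeta$ is standard normal.

Draw $k$ uniformly. An action is a vector $\sigma\in[0,1]^N$, with payoff $\sigma_k-\bar\sigma$. In either model, write the likelihood ratio of $F_k$ to $0$ as $1+aU_k$. The expected payoff of a rule $\sigma$ is then
$$a\,E_0\langle\sigma^\circ,U\rangle. \tag{6}$$

*Step 1: the likelihood ratios.* Put $\rho(z)=(e^{az-a^2/2}-1)/a$. In white noise, $U=\rho(Z)$, where $Z$ is a standard normal vector under $P_0$. In regression, $1+aU_k=\exp(aS_k-a^2Q_{kk}/2)$, where
$$S_k=n^{-1/2}\sum_iY_i\phi_k(X_i),\qquad Q_{kl}=n^{-1}\sum_i\phi_k(X_i)\phi_l(X_i).$$
Under $P_0$ and given the design, $S_k\sim\mathcal N(0,Q_{kk})$. Also $Q_{kk}\le2$ and $E(Q_{kk}-1)^2\le1/n$. Hence, uniformly in $k$,
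$$E_0U_k^2+E_0\rho(S_k)^2\le C,\qquad E_0|U_k-\rho(S_k)|\to0.$$
For $k\ne l$, Hoeffding's lemma gives $1+a^2E_0U_kU_l=Ee^{a^2Q_{kl}}\le e^{2a^4/n}$. Thus $E_0\bar U^2\to0$. The same holds in white noise by independence.

*Step 2: compression.* Let $M=\lceil N/n\rceil$. Round $X_i$ to the centre of its cell in a grid of $(MK)^d$ equal cubes. Round $Y_i$ to the nearest point of $M^{-1}\mathbb Z\cap[-M,M]$. Let $\tilde S$ be the vector $S$ computed from the rounded data.

Under $P_0$, the rounding errors in the summands $Y_i\phi_k(X_i)$ are independent and centred, and their variance tends to zero uniformly in $k$. So $\max_kE_0(S_k-\tilde S_k)^2\to0$.

A rounded pair takes at most $3M^{d+3}n$ values, and $\tilde S$ depends only on the multiset of the $n$ pairs. Its range $\mathcal V$ therefore has at most $(4eM^{d+3})^n$ elements, and $\ln|\mathcal V|=o(N)$.

Let $\rho_T$ be $\rho$ clipped to $[-T,T]$. Its Lipschitz constant is at most $1+aT$. If $T\to\infty$ slowly enough, then $\epsilon:=T\sqrt{\ln(2|\mathcal V|)/N}\to0$ and, uniformly in $k$,
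$$E_0|U_k-\rho_T(\tilde S_k)|\to0\ \text{ in }\mathcal E_n,\qquad E_0|U_k-\rho_T(Z_k)|\to0\ \text{ in }\mathcal G_n. \tag{7}$$

*Step 3: two sets of actions.* Put
$$\tau(z)=\min\{1,(z-a/2)_+\},\qquad p=E\tau(\zeta),\qquad q=E\tau(\zeta+a).$$
Then $aE[\tau(\zeta)\rho(\zeta)]=q-p$. By (6) and Steps 1–2, the rule $\tau(\tilde S)$ in regression and the rule $\tau(Z)$ in white noise both have expected payoff $q-p+o(a)$.

For fixed $v$, the variables $\langle\tau(v)^\circ,\rho_T(Z)\rangle$ and $\langle\tau(Z)^\circ,\rho_T(v)\rangle=\langle\tau(Z),\rho_T(v)^\circ\rangle$ are centred sums of $N$ independent terms bounded by $2T/N$. Hoeffding's inequality gives
$$E_0\max_{v\in\mathcal V}|\langle\tau(v)^\circ,\rho_T(Z)\rangle|+E_0\max_{v\in\mathcal V}|\langle\tau(Z)^\circ,\rho_T(v)\rangle|\le C\epsilon. \tag{8}$$

First allow only the actions in $\mathcal A_1=\{0\}\cup\{\tau(v):v\in\mathcal V\}$. Regression attains $q-p+o(a)$. By (6)–(8), white noise attains at most $o(a)$.

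Next allow only the actions in
$$\mathcal A_2=\Big\{\sigma\in[0,1]^N:\max_{v\in\mathcal V}|\langle\sigma^\circ,\rho_T(v)\rangle|\le\sqrt\epsilon\Big\}.$$
By (6) and (7), regression attains at most $o(a)$. By (8), $P_0(\tau(Z)\notin\mathcal A_2)\to0$. Replacing $\tau(Z)$ by $0$ on this event changes (6) by $o(a)$, since $E_0U_k^2\le C$. So white noise attains $q-p+o(a)$.

Let $\delta_n$ be either deficiency. By (3),
$$2\delta_n\ge q-p-o(a). \tag{9}$$
We may further restrict both sets to actions with $\bar\sigma\le\sqrt p$, replacing the others by $0$. The payoff then lies in $[-\sqrt p,1]$. The marginal law of the data has density $1+a\bar U$ with respect to $P_0$. Hence, by Markov's inequality, each of the two successful rules loses at most $\sqrt p+o(1)$. Thus
$$(1+\sqrt p)\,\delta_n\ge q-p-\sqrt p-o(1). \tag{10}$$

*Step 4: choice of $a$.* If $\beta_1<d/2$, any fixed $a$ satisfies (5) when $N/n\to\infty$ slowly. As $a\to\infty$, we have $p\to0$ and $q\to1$. So (10) gives $\delta_n\to1$.

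Let $\beta_1\ge d/2$, and suppose that $\delta_n=o(n^{1/2-\beta_1/d})$ along a subsequence. Take equality in (5), with $N/n\to\infty$ so slowly that $\delta_n=o(a)$. Then $a\to0$ and $q-p\ge ca$, which contradicts (9). ∎

### 3.3 The lower bound for a fixed orientation

As in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), we accumulate a small advantage over many cells.

**Lemma 2** *Let $s<1$, and let $E\subset D$ be a set of positive measure on which $ns^2\mu(B(x,s))\asymp1$. Then*
$$\Delta_n(\Theta)\ge c\min\{1,s^2\sqrt{n\mu(E)}\}.$$
*Here $c$ and the meaning of "$n$ large" also depend on the constants in the hypothesis.*

*Proof.* By (b), $s\to0$ and $ns^2\to\infty$. Choose a maximal family $x_1,\dots,x_N\in E$ for which the boxes $\Theta x_i+\prod_k[-h_k,h_k]$ are disjoint. The sets $B(x_i,2^{\beta_m}s)$ cover $E$, so $N\ge cns^2\mu(E)$ by (a). Dropping one point if necessary, we take $N$ odd.

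Fix a smooth function $0\le w\le1$ supported in $(-1,1)^m$ and equal to $1$ on $[-1/2,1/2]^m$. Put
$$\psi_i(x)=b_i\,s\,w\big((\theta_k^\top(x-x_i)/h_k)_{k\le m}\big).$$
By (a), we can choose $b_i\asymp1$ so that $n\|\psi_i\|_2^2$ equals the same small constant $b\le1$ for all $i$, and so that $F_\omega=\sum_i\omega_i\psi_i\in\mathbb F(\Theta)$ for all $\omega\in\{-1,0,1\}^N$. Draw $\omega$ uniformly.

In both models the likelihood ratio has the form $\prod_i\exp(\omega_iV_i-\omega_i^2I_i/2)$. In white noise, $I_i=b$. In regression, $I_i=\sum_l\psi_i^2(X_l)$ and $V_i=\sum_lY_l\psi_i(X_l)$.

In regression, $EI_i=b$, $\operatorname{Var}I_i\asymp s^2$ and $E(I_i-b)^4\le Cs^4$. Hölder's inequality gives $E(I_i-b)_+=\frac12E|I_i-b|\ge cs$. Call $i$ *good* if $b+c's\le I_i\le2$, where $c'$ is a small constant. By the Paley–Zygmund and Chebyshev inequalities, each $i$ is good with probability at least $c$.

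An action is a vector $v\in([-1,1]\cup\{*\})^N$. Define a function $g$, with values in $[-1,1]$, by
$$g(\omega_i,*)=0,\qquad g(0,v_i)=\tfrac23e^{-b/2},\qquad g(\pm1,v_i)=-\tfrac13e^{\mp v_i}\qquad(v_i\ne*).$$
Let $M(g_1,\dots,g_N)$ be the probability that independent signs with means $g_1,\dots,g_N$ have a positive sum. The function $M$ is affine and nondecreasing in each variable, and $M(0)=1/2$. The payoff is $M((g(\omega_i,v_i))_{i\le N})$. For $v_i\neq *$,
$$\sum_{\omega_i}g(\omega_i,v_i)e^{\omega_iV_i-\omega_i^2I_i/2}=\tfrac23\big(e^{-b/2}-e^{-I_i/2}\cosh(V_i-v_i)\big). \tag{11}$$

In white noise, (11) is nonpositive and the $\omega_i$ are independent under the posterior. So every rule has expected payoff at most $1/2$.

In regression, take $v_i=V_i$ if $i$ is good and $|V_i|\le1$, and $v_i=*$ otherwise. Given the design, the variables $g(\omega_i,v_i)$ are independent. By (11), their means are at least $cs$ for good $i$ and zero otherwise.

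Let $\epsilon=c\min\{s,N^{-1/2}\}$. The derivative $\partial_iM$ is half the probability of a tie among the other $N-1$ signs. Fair signs conditioned on a tie still have symmetric marginals. Jensen's inequality therefore gives, on $[0,\epsilon]^N$,
$$\partial_iM\ge cN^{-1/2}\prod_{l\ne i}(1-g_l^2)^{1/2}\ge cN^{-1/2}.$$
By monotonicity, the conditional expected payoff is at least $1/2+c\epsilon N^{-1/2}\#\{\text{good }i\}$. Its mean is at least $1/2+c\min\{1,s\sqrt N\}$, and (3) completes the proof. ∎

*Lower bounds in Theorem 2.* Let $\gamma>1/2$. One of the sets $E_s$ in the proof of Lemma 1 satisfies $ns^4\mu(E_s)\ge c\Gamma_n(\Theta)^2/\ln n$. Since $\Gamma_n(\Theta)\le1$ by Lemma 1, Lemma 2 gives the first lower bound.

For $\theta_k=e_k$, $E=D$ and $s=n^{-\gamma/(2\gamma+1)}$, Lemma 2 gives $cn^{-\alpha_0}$. For $1\le j\le m$, take
$$\theta_1=\frac{e_j+\dots+e_d}{\sqrt{d-j+1}},\qquad\theta_k=e_{k-1}\ \ (2\le k\le m),\qquad h_1=n^{-1/(2\beta_1+d-j+\kappa_j)},$$
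with $s=h_1^{\beta_1}$ and $E=\{x\in D:x_i\ge1-h_1\ \forall i\ge j\}$. On $E$ we have $\mu(B(x,s))\asymp h_1^{d-j+1}h_2\cdots h_j=1/(ns^2)$. Also $\mu(E)\asymp h_1^{d-j+1}$, so Lemma 2 gives $cn^{-\alpha_j}$. Thus $\sup_\Theta\Delta_n(\Theta)\ge cn^{-\alpha}$.

Now let $\gamma\le1/2$ and fix $\Theta$. On $E=[-1/2,1/2]^d$ we have $\mu(B(x,s))\asymp s^{1/\gamma}$, with constants depending on $\Theta$. Lemma 2 with $s=n^{-\gamma/(2\gamma+1)}$ gives $\liminf_n\Delta_n(\Theta)>0$.

Since $\Delta_n\ge\sup_\Theta\Delta_n(\Theta)$, the lower bound in Theorem 1(i) also follows, in view of Theorem 1(ii).

### 3.4 A local coupling

We follow Nussbaum (1996) in coupling likelihood ratios on small cells and then removing the localization by sample splitting. Within each cell we use a dyadic scheme in the spirit of Komlós et al. (1975), with piecewise polynomials in place of Haar functions. To match Theorem 1(ii), the relative error on a cell with $\lambda$ expected observations must be of order $\lambda^{-1}$.

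We use the inequality of Talagrand (1996): any law on $\mathbb R^q$ can be coupled with the standard normal law so that the mean squared distance is at most twice its Kullback–Leibler divergence from that normal law.

**Lemma 3** *Let $\xi_i\in\mathbb R^q$ be i.i.d., with $E\xi_i\xi_i^\top=I$ and $|\xi_i|\le A$. Let $N$ be Poisson with mean $\lambda$ and let the $\varepsilon_i$ be standard normal, all independent. Split*
$$S=\lambda^{-1/2}\sum_{i\le N}\varepsilon_i\xi_i$$
*into two blocks $(S',S'')$, the first possibly empty. From $S$ and an independent uniform variable, one can construct a standard normal vector $Z$ that is independent of $S'$ and satisfies*
$$E|S''-Z|^2\le C(A,q)\min\{1,\lambda^{-2}\}.$$

*Proof.* It suffices to construct the joint law of $(S,Z)$. For $\lambda\le1$, take $Z$ independent of $S$.

For $\lambda>1$, represent $S$ as $G^{1/2}\zeta$, where $G=\lambda^{-1}\sum_{i\le N}\xi_i\xi_i^\top$ and $\zeta$ is an independent standard normal vector. We have $EG=I$, and the $l$-th cumulant of an entry of $G$ is $O(\lambda^{1-l})$. So $E\|G-I\|^8\le C\lambda^{-4}$. Put
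$$\Omega=\{\|G-I\|\le1/4\},\qquad H=(G-I)\mathbf 1_\Omega,\qquad \tilde S=(I+H)^{1/2}\zeta.$$
Then $P(\Omega^c)\le C\lambda^{-4}$ and $\|EH\|+E\|H\|^2\le C/\lambda$. If $H'$ is an independent copy of $H$, a Gaussian integration gives
$$\chi^2\big(\mathcal L(\tilde S),\mathcal N(0,I)\big)=E\det(I-HH')^{-1/2}-1\le\tfrac12\operatorname{tr}\big[(EH)^2\big]+C\big(E\|H\|^2\big)^2\le C\lambda^{-2}.$$
The Kullback–Leibler divergence is no larger. Apply Talagrand's inequality conditionally on $\tilde S'$ and use the chain rule. This gives a standard normal $\tilde Z$, independent of $\tilde S'$, with $E|\tilde S''-\tilde Z|^2\le C\lambda^{-2}$.

Since $S=\tilde S$ on $\Omega$, the law of $(S',\tilde Z)$ is within $2P(\Omega^c)$ in total variation of the product of its marginals. A maximal coupling given $S'$ yields a standard normal $Z$, independent of $S'$, with $P(Z\ne\tilde Z)\le2P(\Omega^c)$. The fourth moments of $S$ and $Z$ are bounded. By the Cauchy–Schwarz inequality, the event $\Omega^c\cup\{Z\ne\tilde Z\}$ contributes at most $C\lambda^{-2}$ to $E|S''-Z|^2$. ∎

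To *bisect* a convex body in a given direction means to cut it midway between its two supporting hyperplanes normal to that direction. Each part contains a homothetic copy of the body with ratio $1/2$, so it has at least $2^{-d}$ of the volume.

Let $\mathcal Q_0$ be a partition of $D$, up to null sets, into at most $n$ convex bodies. Obtain $\mathcal Q_{i+1}$ by bisecting every cell of $\mathcal Q_i$. Let $\Pi_i$ be the orthogonal projection onto piecewise polynomials on $\mathcal Q_i$. For a function $u$, put $u_0=\Pi_0u$, $u_i=(\Pi_i-\Pi_{i-1})u$ for $i\ge1$, and
$$\epsilon_i(u)^2=\sum_{Q\in\mathcal Q_i}\min\{1,(n\mu(Q))^{-2}\}\;n\!\int_Qu_i^2\,d\mu.$$

**Lemma 4** *Let $n/3\le n'\le n$. There are Markov kernels from $\mathcal E_{n'}$ to $\mathcal G_{n'}$ and back, not depending on the signal, with the following property. If the signal $u$ satisfies*
$$\|\Pi_iu-u\|_2\to0,\qquad\|u\|_\infty\le\frac1{\ln n},\qquad\max_{Q\in\mathcal Q_0}n\!\int_Qu^2d\mu\le\frac1{\ln n}, \tag{12}$$
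*then their total variation errors at $u$ are at most*
$$C\Big(\sum_{i\ge0}\epsilon_i(u)+\sqrt n\,\|u\|_4^2+\sqrt{\ln n}\,\|u\|_2+n^{-1}\Big). \tag{13}$$

*Proof.* First let the sample size be Poisson with mean $\nu\in[n/4,2n]$, and work under the zero signal. Put $S(v)=\sum_l\varepsilon_lv(X_l)$. The data in disjoint cells are independent.

*Construction of a white noise.* Let $P(Q)$ be the space of polynomials on a cell $Q$. If $Q',Q''$ are its children, write $P(Q')\oplus P(Q'')=P(Q)\oplus H(Q)$ orthogonally. By (f) and the volume bound for bisections, orthonormal bases of this space for the uniform law on $Q$ are uniformly bounded. So Lemma 3 applies with $\lambda=\nu\mu(Q)$.

For $Q\in\mathcal Q_0$, use it with an empty first block to define a Gaussian linear functional $Z$ on $P(Q)$. For each cell of each generation, use it with the blocks $P(Q)$ and $H(Q)$ to define $Z$ on $H(Q)$. Each application uses a fresh uniform variable. On each of these spaces,
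$$EZ(v)^2=\nu\|v\|_2^2,\qquad E(S(v)-Z(v))^2\le C\min\{1,\lambda^{-2}\}\,\nu\|v\|_2^2.$$

The blocks $Z|_{H(Q)}$, $Q\in\mathcal Q_i$, are mutually independent. They are also jointly independent of the variables $S|_{P(Q)}$, $Q\in\mathcal Q_i$, and of the earlier uniform variables, which together determine all earlier blocks. Hence all blocks are independent. After an independent extension to the orthogonal complement of their span, $Z$ is a Gaussian white noise with $EZ(v)^2=\nu\|v\|_2^2$.

Within a generation, the errors are independent and centred. The triangle inequality over generations gives
$$\big(E(S(u)-Z(u))^2\big)^{1/2}\le C\sum_i\epsilon_i(u).$$

*The likelihood ratios.* For $Q\in\mathcal Q_0$, let $I_Q=\sum_{X_l\in Q}u^2(X_l)$ and
$$\Lambda_Q=e^{S(u\mathbf 1_Q)-I_Q/2},\qquad\Lambda'_Q=e^{Z(u\mathbf 1_Q)-EI_Q/2}.$$
These pairs are independent over $Q$. The products $\Lambda=\prod_Q\Lambda_Q$ and $\Lambda'=\prod_Q\Lambda'_Q$ are the likelihood ratios of $u$ to $0$ in the Poisson model and in $\mathcal G_\nu$. Since $\operatorname{Var}I_Q=\nu\int_Qu^4d\mu$,
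$$\sum_QE(\ln\Lambda_Q-\ln\Lambda_Q')^2\le C\Big(\sum_i\epsilon_i(u)\Big)^2+Cn\|u\|_4^4. \tag{14}$$
With $t=\ln n$, condition (12) gives
$$E\Lambda_Q^t\le Ee^{t^2I_Q/2}=\exp\Big(\nu\int_Q(e^{t^2u^2/2}-1)\,d\mu\Big)\le e^{2t}.$$
The same bound holds for $\Lambda'_Q$. So $M_Q=\max\{\Lambda_Q,\Lambda'_Q\}$ satisfies $E[M_Q\mathbf 1\{M_Q>e^5\}]\le Cn^{-3}$, and hence
$$E\big(\sqrt{\Lambda_Q}-\sqrt{\Lambda'_Q}\big)^2\le CE(\ln\Lambda_Q-\ln\Lambda'_Q)^2+Cn^{-3}.$$
The left side is subadditive under independent products of variables with mean one. By (14) and the Cauchy–Schwarz inequality, $E|\Lambda-\Lambda'|$ is bounded by (13).

Let $P$ be the joint law just constructed. As kernels, use the conditional laws under $P$ of $Z$ given the Poisson data, and of the Poisson data given $Z$. They do not depend on $u$. In each direction, the output law and the target law at $u$ are corresponding marginals of $\Lambda\,dP$ and $\Lambda'\,dP$. Both errors are therefore at most $\frac12E|\Lambda-\Lambda'|$.

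*Fixed sample size.* Choose $\nu_\pm=n'\pm C\sqrt{n\ln n}$ so that each of the events $\{\mathrm{Poisson}(\nu_-)>n'\}$ and $\{\mathrm{Poisson}(\nu_+)<n'\}$ has probability at most $1/n$. By discarding observations, one passes from $\mathcal E_{n'}$ to the Poisson model with mean $\nu_-$, and from the one with mean $\nu_+$ to $\mathcal E_{n'}$, with error at most $1/n$. By rescaling the observation, one passes between $\mathcal G_{\nu_\pm}$ and $\mathcal G_{n'}$ with error at most
$$|\sqrt{\nu_\pm}-\sqrt{n'}|\,\|u\|_2\le C\sqrt{\ln n}\,\|u\|_2.$$
Composing these kernels proves the lemma. ∎

### 3.5 A preliminary estimator

We use the convolution device of Goldenshluger and Lepski (2008), with kernels adapted to the boundary.

**Lemma 5** *Let $\mathbb T'$ be $\mathbb T$ or a one-point subset of it, and put $\mathbb F'=\bigcup_{\Theta\in\mathbb T'}\mathbb F(\Theta)$. Let $n/3\le n'\le n$. In each of $\mathcal E_{n'}$ and $\mathcal G_{n'}$ there is an estimator $\hat F$, taking finitely many values in $\mathbb F'$, with the following property. For every $F\in\mathbb F'$, with probability at least $1-1/n$, there are $\Theta,\Theta'\in\mathbb T'$ such that*
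$$|\hat F-F|\le C\sqrt{\ln n}\,(r_\Theta+r_{\Theta'})\quad\text{on }D. \tag{15}$$

*Proof.* For given $\Theta$ and $x$, put $r=r_\Theta(x)$ and $A=\frac12(B_\Theta(x,r)-x)$. This convex body contains $0$ and has volume $1/(nr^2)$. Let $K$ be the polynomial on $A$, extended by zero, such that $\int Kp\,dz=p(0)$ for all polynomials $p$. By (f), $\sup|K|\le Cnr^2$ and $\int|K|\le C$. By (e),
$$\Big|\int K(z)G(y+z)\,dz-G(y)\Big|\le Cr\qquad\text{for all }y\text{ and all }G\in\mathbb F(\Theta). \tag{16}$$

Define $r',A',K'$ in the same way from $\Theta'$, and put $J=K+K'-K*K'$. By convexity, $x+A+A'\subset D$. The kernel $J$ is symmetric in $\Theta,\Theta'$, with $\int|J|\le C$ and $\sup|J|\le Cn(r+r')^2$. Apply (16) at $y=x$, and also average it over $y\in x+A'$ against $K'$. This gives
$$\Big|\int J(z)G(x+z)\,dz-G(x)\Big|\le Cr,\qquad G\in\mathbb F(\Theta).$$

Let $T_{\Theta,\Theta'}(x)$ be $(2^d/n')\sum_iY_iJ(X_i-x)$ in regression and $\int J(y-x)Y(dy)$ in white noise. Its mean is $\int J(z)F(x+z)\,dz$. By Bernstein's inequality, or the Gaussian tail bound, and by (4), its deviation is at most $C\sqrt{\ln n}\,(r+r')$. The exceptional probability is smaller than any prescribed power of $1/n$ if $C$ is large enough.

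The links are uniformly bounded and uniformly Hölder with exponent $\beta_1\wedge1$. Take nets $\mathbb T_n\subset\mathbb T'$ and $D_n\subset D$ of mesh $n^{-1/(\beta_1\wedge1)}$ and of polynomial cardinality. For each $\Theta\in\mathbb T_n$, take a finite $1/n$-net $\mathcal F_\Theta\subset\mathbb F(\Theta)$ in the supremum norm on $D$. Call a pair $(\Theta,G)$ with $G\in\mathcal F_\Theta$ *admissible* if
$$|T_{\Theta,\Theta'}(x)-G(x)|\le C_1\sqrt{\ln n}\,\big(r_\Theta(x)+r_{\Theta'}(x)\big)\qquad\forall\,\Theta'\in\mathbb T_n,\ x\in D_n.$$
Let $(\hat\Theta,\hat F)$ be the first admissible pair, or a fixed pair if there is none.

Some pair $(\Theta,G)$ has $\|G-F\|_\infty\le C/n$. For $C_1$ large, the union bound shows that it is admissible with probability at least $1-1/n$. In that case $T_{\Theta,\hat\Theta}=T_{\hat\Theta,\Theta}$ gives (15) on $D_n$, with $\Theta'=\hat\Theta$. Hölder continuity, (c) and (4) extend it to $D$. ∎

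### 3.6 The upper bounds

Let $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. We have $\mathcal E_n=\mathcal E_{n_1}\otimes\mathcal E_{n_2}$, and by sufficiency $\mathcal G_n$ is equivalent to $\mathcal G_{n_1}\otimes\mathcal G_{n_2}$. Compare each of them with $\mathcal E_{n_1}\otimes\mathcal G_{n_2}$.

In each comparison, compute $\hat F$ from the common factor and subtract it from the other factor. Then apply a kernel of Lemma 4 and add $\hat F$ back. Outside an event of probability $1/n$, the signal $u=F-\hat F$ satisfies (15). By (4), the last three terms in (13) are then at most $C\ln n\,\sup_{\mathbb T'}\Gamma_n$. Therefore, provided (12) holds for all such $u$, the distance over $\mathbb F'$ is at most
$$C\Big(\sup_u\sum_{i\ge0}\epsilon_i(u)+\ln n\,\sup_{\Theta\in\mathbb T'}\Gamma_n(\Theta)\Big). \tag{17}$$
It remains to choose the partitions.

*Upper bound in Theorem 1(i).* Put $b=\beta_1/d>1/2$. Bisect $D$ in the coordinate directions cyclically. Let $\mathcal Q_0$ be the generation with $M_0\in[\sqrt n,2\sqrt n)$ cells. Then $\mathcal Q_i$ has $M_i=2^iM_0$ cells of equal measure and of diameter at most $CM_i^{-1/d}$.

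Fact (e), applied to $F$ and to $\hat F$, gives $\|u-\Pi_iu\|_2\le CM_i^{-b}$. By (4) and (15), $\|u\|_\infty^2\le Cn^{-2b/(2b+1)}\ln n$. Since $2b/(2b+1)>1/2$, condition (12) holds.

Moreover, $\epsilon_0(u)\le2\|u\|_2$ and
$$\sum_{i\ge1}\epsilon_i(u)\le C\sqrt n\sum_{i\ge1}\min\{1,M_i/n\}M_i^{-b}\le C\big(n^{1/2-b}+n^{-1/2}\ln n\big).$$
Thus (4) and (17) give
$$\Delta_n\le C\Big(n^{1/2-b}+\ln n\,\sup_\Theta\Gamma_n(\Theta)\Big).$$
Lemma 1 completes the proof of Theorem 1. ∎

*Upper bounds in Theorem 2.* Fix $\Theta$, assume $\gamma>1/2$, and put $\eta=(\ln n)^{-3\beta_1}$. Consider the nested dyadic grids in $\mathbb R^m$ whose boxes at level $l$ have sides $2^{-\lceil l/\beta_k\rceil}$. The cells of level $l$ are the preimages of these boxes in $D$ under $\Theta$, null sets being ignored. Write $r_Q=\sup_Qr$.

Starting from level $0$, refine each cell until $2^{-l}\le\eta r_Q$, and let $\mathcal Q_0$ be the resulting partition. By (4), no cell stops at level $0$. Hence a cell of $\mathcal Q_0$ at level $l$ satisfies
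$$2^{-l}\le\eta r_Q<2^{1-l}.$$
Since $r\ge n^{-1/2}$, there are at most $C(\sqrt n/\eta)^{1/\gamma}\le n$ cells.

Choose $x_Q\in Q$ with $r(x_Q)\ge r_Q/2$. Then $Q\subset B(x_Q,2\eta r(x_Q))$, and (b) gives
$$nr_Q^2\,\mu(Q)\le C\eta^{1/\beta_1}=C(\ln n)^{-3}.$$
Together with (4) and (15), this gives the last two conditions in (12).

Put $B_Q=B(x_Q,r(x_Q))$. By (c) and the definition of $r$, we have $r_Q^2\le Cn\int_{B_Q}r^4d\mu$. If $y\in B_Q$, then $2^{-l}\asymp\eta r(y)$. So only a bounded number of levels is possible for a given $y$. At each such level, at most $C\eta^{-1/\gamma}$ cells have $y\in B_Q$. Consequently
$$\sum_{Q\in\mathcal Q_0}r_Q^2\le C\eta^{-1/\gamma}\,\Gamma_n(\Theta)^2. \tag{18}$$

Now bisect the cells repeatedly in the directions $\theta_k$, so that $\theta_k$ is used at least $i\gamma/\beta_k-C$ times in the first $i$ generations. This is possible because $\sum_k\gamma/\beta_k=1$. On a descendant of $Q\in\mathcal Q_0$ in generation $i$, the function $\theta_k^\top x$ varies by at most $C(r_Q2^{-i\gamma})^{1/\beta_k}$.

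By (e), (f) and (15), we have $\Pi_iu\to u$, and $|u_i|\le C\sqrt{\ln n}\,r_Q2^{-i\gamma}$ on $Q$ for all $i\ge0$. Since $\lambda\min\{1,\lambda^{-2}\}\le1$,
$$\epsilon_i(u)^2\le\sum_{Q'\in\mathcal Q_i}\sup_{Q'}u_i^2\le C\,2^{-i(2\gamma-1)}\ln n\sum_{Q\in\mathcal Q_0}r_Q^2.$$
As $\gamma>1/2$, the square roots are summable in $i$. Now (17) and (18) give $\Delta_n(\Theta)\le(\ln n)^C\Gamma_n(\Theta)$. Lemma 1 gives the bound on the supremum over $\Theta$. ∎

## Références

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**, 688–707.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279–287.

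Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1**, 101–170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957–1982.

Serdyukova, N. (n.d.). On the lower bounds for the rates of convergence in estimation at a point under multi-index constraint. Conference note.

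Serdyukova, N. (2018). Lower bounds in estimation at a point under multi-index constraint. *Statist. Probab. Lett.* **138**, 183–189.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689–705.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.
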